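\documentclass{article}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rad}{\mathcal{R}_{\mathcal{M}}}

\begin{document}

\title{\textbf{A Short Proof of the Generalization Bound\\ for Structured Sparsity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the dimension free bound of Maurer and Pontil on the
Rademacher complexity of structured sparsity classes. The proof expands a
squared norm in coordinates and splits each coordinate at a threshold
proportional to its variance. It needs only the elementary tail bound for a
sum of real numbers with random signs, and no concentration inequality for
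norms or suprema. The theorem is obtained in full, for countably many
operators on a Hilbert space, with slightly better constants.
\end{abstract}

\section{Introduction}

We consider the linear function classes studied by Maurer and Pontil
\cite{MP}. Each is the unit ball of a norm built from a set $\M$ of operators,
and suitable choices of $\M$ yield the Lasso, the group Lasso with or without
overlap, and multiple kernel learning. The main theorem of \cite{MP} bounds
the Rademacher complexity of such a class. Where the bounds of
\cite{Cortes,Kakade} have the logarithm of the number of groups or kernels, it
has the logarithm of a ratio of second moments, which can be finite even for
infinite $\M$. Our purpose is to prove this theorem in a few lines from first
principles.

\bigskip

The setting is that of \cite{MP}. We are given a real Hilbert space $H$ and an
at most countable set $\M$ of symmetric linear operators on $H$, whose
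operator norms are uniformly bounded and whose null spaces intersect in
$\{0\}$. For $\beta,z\in H$ put
\[
\|\beta\|_{\M}=\inf\Big\{\sum_{M\in\M}\|v_M\| : v_M\in H,\
\sum_{M\in\M}Mv_M=\beta\Big\},
\qquad
\|z\|_{\M*}=\sup_{M\in\M}\|Mz\|.
\]
For a sample $\mathbf{x}=(x_1,\dots,x_n)\in H^n$ the empirical Rademacher
complexity is
\[
\Rad(\mathbf{x})=\frac{2}{n}\,\E\sup_{\|\beta\|_{\M}\le 1}
\sum_{i=1}^n\epsilon_i\langle\beta,x_i\rangle ,
\]
where the $\epsilon_i$ are independent and uniform on $\{-1,1\}$. Bounds on
this quantity give generalization guarantees by the standard results of
\cite{BM}. The sample enters our statements through
\[
A=\sup_{M\in\M}\sum_{i=1}^n\|Mx_i\|^2
\qquad\text{and}\qquad
B=\sum_{M\in\M}\sum_{i=1}^n\|Mx_i\|^2 .
\]
Here $A$ is finite and $A\le B\le\infty$. If $A=0$ then every $x_i$ is zero
and $\Rad(\mathbf{x})=0$, so we may exclude this case whenever we divide by
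$A$.

\begin{theorem}\label{thm:main}
For every nonzero sample $\mathbf{x}\in H^n$,
\begin{align}
\Rad(\mathbf{x})
&\le\frac{2^{3/2}}{n}\sqrt{A}\,\sqrt{2+\ln(B/A)}\label{eq:new}\\
&\le\frac{2^{3/2}}{n}\sqrt{A}\,\Big(2+\sqrt{\ln(B/A)}\Big)\label{eq:mp1}\\
&\le\frac{2^{3/2}}{n}\sqrt{\sum_{i=1}^n\|x_i\|_{\M*}^2}\,
\Big(2+\sqrt{\ln|\M|}\Big).\label{eq:mp2}
\end{align}
\end{theorem}

The bounds \eqref{eq:mp1} and \eqref{eq:mp2} are exactly Theorem 2 of
\cite{MP}. Our argument, given in Section \ref{sec:proofs}, leads directly to
the smaller bound \eqref{eq:new}.

There are two difficulties in the theorem: the norms $\|Mz\|$ are nonlinear,
and there may be infinitely many of them. In \cite{MP} the first is met with
the bounded difference inequality, and the second with a union bound and an
estimate of Gaussian tail integrals. We remove both at once by applying the
inequality $u\le c+\max\{u-c,0\}$ to each squared coordinate of $Mz$.

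The same argument gives a scale invariant form of the distribution dependent
bound of \cite{MP}. We write $\ln_+s=\ln\max\{s,1\}$.

\begin{corollary}\label{cor:dist}
Let $\mathbf{X}=(X_1,\dots,X_n)$ consist of independent copies of a random
variable $X$ in $H$. Suppose that $\|X\|_{\M*}\le C$ almost surely, where
$C>0$, and that $R^2=\E\sum_{M\in\M}\|MX\|^2$ is finite. Then
\[
\E\,\Rad(\mathbf{X})\le\frac{2^{3/2}C}{\sqrt n}\sqrt{2+\ln_+(R^2/C^2)} .
\]
\end{corollary}

Section \ref{sec:examples} illustrates the bounds and Section \ref{sec:proofs}
proves them. Section \ref{sec:ext}, on which these proofs do not depend,
treats sub-Gaussian multipliers and lowers the additive constant further. We
close with a remark on tightness and a question.

\section{Examples}\label{sec:examples}

All the examples of \cite{MP} are covered. We record two of them to show what
$A$ and $B$ measure.

\subsection{The Lasso}

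If $\M$ consists of the coordinate projections of $H=\ell_2$, then
$\|\cdot\|_{\M}$ is the $\ell_1$-norm and $\|\cdot\|_{\M*}$ is the
$\ell_\infty$-norm. For the matrix with rows $x_1,\dots,x_n$, the number $A$
is the largest squared length of a column and $B$ is the squared Frobenius
norm. When $\|X\|_\infty\le1$ almost surely, Corollary \ref{cor:dist} gives
\[
\E\,\Rad(\mathbf{X})\le\frac{2^{3/2}}{\sqrt n}\sqrt{2+\ln_+\E\|X\|_2^2},
\]
without the additional term $2/\sqrt n$ that appears in \cite{MP}.

\subsection{Kernel Learning}

Let $H$ be the direct sum of the feature spaces of kernels $K_1,K_2,\dots$
with $\sum_jK_j(x,x)<\infty$ for every input $x$, and let $\M$ consist of the
projections onto the summands. If $\mathbf{K}_j$ is the Gram matrix of $K_j$
on the sample, then $A=\sup_j\operatorname{tr}\mathbf{K}_j$ and
$B=\sum_j\operatorname{tr}\mathbf{K}_j$. For $d$ kernels bounded by $1$ the
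complexity is thus at most $2^{3/2}\sqrt{(2+\ln d)/n}$, which is of the order
found in \cite{Cortes,Kakade}.

\section{Proofs}\label{sec:proofs}

We prove one estimate for real random variables and the easy half of a duality
statement, and then deduce the results of the introduction.

\subsection{Notation and an Auxiliary Result}

Throughout, $u_+=\max\{u,0\}$ and $z=\sum_{i=1}^n\epsilon_ix_i$. The following
lemma is the scalar inequality of Hoeffding \cite{Hoeffding}, integrated once.

\begin{lemma}\label{lem:scalar}
Let $a_1,\dots,a_n\in\mathbb{R}$, $\xi=\sum_i\epsilon_ia_i$ and
$p=\sum_ia_i^2$. For every $t\ge0$,
\[
\E(\xi^2-tp)_+\le4p\,e^{-t/2}.
\]
\end{lemma}

\begin{proof}
The case $p=0$ is trivial, so by homogeneity let $p=1$. Then
$\E e^{\lambda\xi}=\prod_i\cosh(\lambda a_i)\le e^{\lambda^2/2}$ for all real
$\lambda$. Markov's inequality with $\lambda=\pm\sqrt s$ gives
$\Pr\{\xi^2>s\}\le2e^{-s/2}$ for $s>0$. Hence
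$\E(\xi^2-t)_+=\int_t^\infty\Pr\{\xi^2>s\}\,ds\le4e^{-t/2}$.
\end{proof}

\subsection{Duality}

If $\beta=\sum_MMv_M$ with $\sum_M\|v_M\|<\infty$, then by symmetry of the
operators
\[
\langle\beta,z\rangle=\sum_M\langle v_M,Mz\rangle\le\|z\|_{\M*}\sum_M\|v_M\| .
\]
Thus $\langle\beta,z\rangle\le\|z\|_{\M*}$ whenever $\|\beta\|_{\M}\le1$, as
in \cite{MP}, and so
\begin{equation}\label{eq:dual}
\Rad(\mathbf{x})\le\frac2n\,\E\|z\|_{\M*}\le\frac2n\sqrt{\E\|z\|_{\M*}^2}.
\end{equation}

\subsection{Data and Distribution Dependent Bounds}

Earlier arguments treat each norm $\|Mz\|$ as a whole. They use the bounded
difference inequality \cite{MP}, a concentration inequality for suprema
\cite{MPR}, a combinatorial estimate of high moments \cite{Cortes}, or the
smoothness of group norms \cite{Kakade}. The last three papers state their
bounds for finite families.

We start instead from the inequality $\max_ju_j\le c+\sum_j(u_j-c)_+$, a
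classical device for maxima of dependent variables, used for example by Lai
and Robbins \cite{LR}. Our modification is to threshold the squared
coordinates of $Mz$ rather than its norm, each at a level proportional to its
mean. The thresholds are then summed over one operator only, which produces
$A$. The excesses are summed over all operators, which produces $B$. We have
not seen this step in earlier work on the problem.

\begin{lemma}\label{lem:key}
For every $t\ge0$ we have $\E\|z\|_{\M*}^2\le tA+4Be^{-t/2}$.
\end{lemma}

\begin{proof}
Let $(e_k)$ be an orthonormal basis of the closed span of the countably many
vectors $Mx_i$, and put
\[
\xi_{Mk}=\langle Mz,e_k\rangle=\sum_i\epsilon_i\langle Mx_i,e_k\rangle,
\qquad
p_{Mk}=\sum_i\langle Mx_i,e_k\rangle^2 .
\]
By Parseval's identity $\sum_kp_{Mk}=\sum_i\|Mx_i\|^2\le A$ and
$\sum_{M,k}p_{Mk}=B$. For every $M\in\M$,
\[
\|Mz\|^2=\sum_k\xi_{Mk}^2
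\le\sum_k\Big(tp_{Mk}+(\xi_{Mk}^2-tp_{Mk})_+\Big)
\le tA+\sum_{N\in\M}\sum_k(\xi_{Nk}^2-tp_{Nk})_+ .
\]
The right side does not depend on $M$, so it bounds $\|z\|_{\M*}^2$. Its terms
are nonnegative, and by Lemma \ref{lem:scalar} its expectation is at most
$tA+4e^{-t/2}\sum_{N,k}p_{Nk}=tA+4Be^{-t/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $B=\infty$ then $\M$ is infinite and so are all three bounds. Otherwise
Lemma \ref{lem:key} with $t=2\ln(B/A)$ gives
$\E\|z\|_{\M*}^2\le2A\,(2+\ln(B/A))$, and \eqref{eq:new} follows from
\eqref{eq:dual}. For \eqref{eq:mp1} use $\sqrt{2+u}\le2+\sqrt u$ for $u\ge0$.
For \eqref{eq:mp2} use $A\le\sum_i\|x_i\|_{\M*}^2$ and $B\le|\M|A$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dist}]
For the sample $\mathbf{X}$ we have $A\le nC^2$ almost surely and $\E B=nR^2$.
By \eqref{eq:dual}, Lemma \ref{lem:key} and Jensen's inequality,
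\[
\E\,\Rad(\mathbf{X})\le\frac{2}{\sqrt n}\sqrt{tC^2+4R^2e^{-t/2}}
\]
for every $t\ge0$. Take $t=2\ln_+(R^2/C^2)$, so that $R^2e^{-t/2}\le C^2$.
\end{proof}

\section{Extension to the Sub-Gaussian Case}\label{sec:ext}

The only property of the signs used above is
\begin{equation}\label{eq:subg}
\E\exp\Big(\sum_ia_i\epsilon_i\Big)\le\exp\Big(\frac12\sum_ia_i^2\Big)
\qquad\text{for all }a\in\mathbb{R}^n .
\end{equation}
The results therefore hold for every random vector
$(\epsilon_1,\dots,\epsilon_n)$ satisfying \eqref{eq:subg}, even if its
coordinates are unbounded or dependent. In this generality, replacing the
positive part by a smooth convex function lowers the term $2$ in
\eqref{eq:new} to $\ln2$.

\begin{theorem}\label{thm:subg}
If \eqref{eq:subg} holds and $A>0$, then $\E\|z\|_{\M*}\le\sqrt{2A\ln(2B/A)}$.
\end{theorem}

For the Lasso in $\mathbb{R}^d$ this is the bound given by Massart's finite
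class lemma \cite{Massart}, with $B/A$ in place of $d$. The proof borrows two
known ideas. The hyperbolic cosine of a norm is familiar from the work of
Pinelis \cite{Pinelis}. Subtracting the first terms of an exponential series,
so as to replace a dimension by an effective dimension, is the method of Hsu,
Kakade and Zhang \cite{HKZ} and of Minsker \cite{Minsker} for random matrices.

\medskip

\begin{proof}
We may assume that $B<\infty$ and, by scaling, that $A=1$. Keep the notation
of Lemma \ref{lem:key} and discard the pairs with $p_{Mk}=0$, for which
$\xi_{Mk}=0$. By that lemma $\mu=\E\|z\|_{\M*}$ is finite. The function
$\varphi(s)=\cosh(\mu\sqrt s)-1$ is a power series in $s$ with nonnegative
coefficients and $\varphi(0)=0$, so it is continuous, convex and nondecreasing
on $[0,\infty)$. Since $\sum_kp_{Mk}\le1$, Jensen's inequality, with the
remaining mass placed at $0$, gives
$\varphi(\|Mz\|^2)\le\sum_kp_{Mk}\,\varphi(\xi_{Mk}^2/p_{Mk})$. Bounding the
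supremum over $M$ by the sum and using \eqref{eq:subg}, we get
\[
\E\,\varphi(\|z\|_{\M*}^2)
\le\sum_{M,k}p_{Mk}\,\E\,\varphi(\xi_{Mk}^2/p_{Mk})
\le B\,(e^{\mu^2/2}-1).
\]
As $\cosh$ is convex and $B\ge1$,
\[
\tfrac12e^{\mu^2}\le\cosh(\mu^2)\le\E\cosh(\mu\|z\|_{\M*})
\le1+B(e^{\mu^2/2}-1)\le Be^{\mu^2/2}.
\]
Hence $\mu^2\le2\ln(2B)$.
\end{proof}

\section{Conclusion and Future Work}

The theorem of Maurer and Pontil follows from Parseval's identity, a scalar
tail bound and one choice of threshold. Neither infinite dimension nor an
infinite set of operators requires separate treatment.

The leading constant $2^{3/2}$ cannot be reduced. Consider the Lasso in
$\mathbb{R}^d$ with a sample that lists every point of $\{-1,1\}^d$ exactly
$m$ times, so that $A=n$ and $B/A=d$. As $m\to\infty$, the central limit
theorem and the boundedness of second moments show that
$\sqrt n\,\Rad(\mathbf{x})$ tends to $2\,\E\max_{k\le d}|g_k|$, where the
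$g_k$ are independent standard normal variables. This limit is asymptotic to
$2^{3/2}\sqrt{\ln d}$ as $d\to\infty$.

For finite $\M$, the bound of \cite{MPR} improves on \cite{MP} in another
direction: the logarithm is multiplied by the largest eigenvalue of a
covariance operator rather than by its trace. Our argument ignores the
dependence between coordinates and does not give this refinement. It would be
of interest to find an equally elementary proof of it.

\end{document}
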